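# Efficiency, Strategyproofness, and Anonymity with Three Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandl, Brandt, Eberl, and Geist showed that, for at least four agents and four alternatives, no anonymous and neutral social decision scheme on weak preferences is SD-efficient and weakly SD-strategyproof. We ask whether three agents can escape this impossibility, and prove that they cannot once there are six alternatives. Consequently, the four axioms are compatible for exactly those numbers of agents and alternatives for which random serial dictatorship satisfies them. Neutrality, which is known to be redundant in the four-agent theorem, is indispensable in ours: for three agents and six alternatives, we construct a scheme that is anonymous, SD-efficient, and even strongly strategyproof. With eight or more alternatives, the three-agent impossibility holds without neutrality. All proofs can be checked by hand.

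## 1 Introduction

Lotteries allow a group to resolve disagreements without favoring any of its members. A *social decision scheme (SDS)* turns the ordinal preferences of $n$ agents over $m$ alternatives into such a lottery. Gibbard (1977) showed that, for strict preferences, a demanding notion of strategyproofness together with Pareto optimality leaves only random dictatorships. When ties are allowed, even mild requirements conflict. Call an SDS *efficient* if its outcome cannot be Pareto-improved in the sense of stochastic dominance (SD), and *strategyproof* if no agent can obtain an SD-preferred lottery by lying. Using an SMT solver, Brandl et al. (2018) proved that no anonymous and neutral SDS has both properties when $m\ge4$ and $n\ge4$.

They began their search at $m=n=4$ because *random serial dictatorship (RSD)* satisfies all axioms when $m\le3$, and also when $n\le3$ and $m\le5$. RSD also satisfies them for two agents and any $m$. One infinite family of cases lies between these observations and the impossibility theorem. *Can three agents decide fairly, efficiently, and truthfully when they have many alternatives?*

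Three is the critical number for a second reason. Brandt (2027) has shown that, for $m\ge4$, every efficient and strategyproof SDS has a decisive coalition of at most three agents, and that this bound is tight. Three agents can therefore share power. Our question is whether they can share it symmetrically.

We answer it in the negative. For anonymous and neutral SDSs, the impossibility starts at six alternatives, which is exactly where RSD fails. For SDSs that are only anonymous, it holds for eight alternatives but not for six. Thus neutrality makes the difference between possibility and impossibility at $(m,n)=(6,3)$.

## 2 The Model

Let $A$ be a set of $m$ alternatives and $N=\{1,\dots,n\}$ a set of agents. A *profile* $R$ specifies a complete and transitive *preference relation* $\succsim_i$ for each agent $i$.

We list indifference classes from best to worst, omit braces around singletons, and use a final "$\dots$" for one class containing all remaining alternatives. We also abbreviate
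$$[B]:\ B,\ A\setminus B \qquad\text{and}\qquad \langle B,D\rangle:\ B,\ A\setminus(B\cup D),\ D .$$
The first and second indifference classes of $\succsim$ are $T(\succsim)$ and $M(\succsim)$. Within a profile we write $T_i$ and $M_i$.

An alternative $x$ *dominates* $y$ if all agents weakly prefer $x$ to $y$ and some agent does so strictly. Undominated alternatives are *Pareto optimal*.

### 2.1 Social Decision Schemes

An SDS $f$ maps each profile to a lottery over $A$. We write $p(B)$ for the probability of a set $B$ under a lottery $p$, and $u(x,y,z)$ for the uniform lottery over $\{x,y,z\}$.

Some agents are *interchangeable* if permuting their reports never changes the outcome. An SDS is *anonymous* if all agents are interchangeable. It is *neutral* if $f(\pi(R))(\pi(x))=f(R)(x)$ for all $R$, $x$, and permutations $\pi$ of $A$.

In a *serial dictatorship*, the agents take turns narrowing the remaining alternatives down to those they like best. Any final tie is broken uniformly at random. RSD draws the order of the agents uniformly at random.

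### 2.2 Efficiency and Strategyproofness

An *upper contour set* of agent $i$ is a set $\{y:y\succsim_i x\}$. We write $p\succsim_i^{SD}q$ if $p(U)\ge q(U)$ for all upper contour sets $U$ of $i$, and $p\succ_i^{SD}q$ if, in addition, one inequality is strict. A lottery $q$ *dominates* $p$ if $q\succsim_i^{SD}p$ for all $i$ and $q\succ_i^{SD}p$ for some $i$.

**Definition 2.1.** An SDS is *efficient* if it never returns a dominated lottery.

An efficient SDS gives probability zero to dominated alternatives. Moreover, if $q$ dominates $p$, then the support of an undominated lottery cannot contain the support of $p$, since a small multiple of $q-p$ could be added to it.

**Definition 2.2.** An SDS $f$ is *strategyproof* if there are no profiles $R,R'$ that differ only in the report of one agent $i$ and satisfy $f(R')\succ_i^{SD}f(R)$, where $\succsim_i$ is taken from $R$. It is *strongly strategyproof* if $f(R)\succsim_i^{SD}f(R')$ for all such $R,R'$ and $i$.

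When we speak of a *deviation from $R$ to $R'$*, the first profile is always the truthful one.

## 3 The Results

**Theorem 3.1.** *If $n=3$ and $m\ge6$, no anonymous and neutral SDS is efficient and strategyproof.*

RSD shows that efficiency cannot be omitted, and serial dictatorship shows the same for anonymity. Randomizing uniformly over the Borda winners satisfies everything except strategyproofness. For six alternatives, neutrality cannot be omitted either.

**Theorem 3.2.** *If $n=3$ and $m=6$, there is an anonymous SDS that is efficient and strongly strategyproof.*

Two additional alternatives rule out such schemes.

**Theorem 3.3.** *If $n=3$ and $m\ge8$, no anonymous SDS is efficient and strategyproof.*

| | $m\le5$ | $m=6$ | $m=7$ | $m\ge8$ |
|---|---|---|---|---|
| anonymous and neutral | yes (RSD) | **no** | **no** | **no** |
| anonymous | yes (RSD) | **yes** | open | **no** |

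*Table 1: Existence of efficient and strategyproof SDSs for three agents. Bold entries are proved here.*

Theorem 3.1, the theorem of Brandl et al., and the known facts about RSD cover all values of $m$ and $n$.

**Corollary 3.4.** *An anonymous, neutral, efficient, and strategyproof SDS exists if and only if $m\le3$, or $n\le2$, or $n=3$ and $m\le5$. Whenever one exists, RSD is one.*

By Lemma 4.1 below, our impossibilities also restrict larger electorates.

**Corollary 3.5.** *Let $n\ge3$. If $m\ge8$, no efficient and strategyproof SDS has three interchangeable agents. For neutral SDSs, $m\ge6$ suffices.*

### 3.1 Related Results for Four or More Agents

The theorem of Brandl et al. (2018) generalizes an impossibility for extensions of random dictatorship by Brandl, Brandt, and Suksompong (2016). Brandt and Lederer (2025) gave it a simpler proof. Brandt (2027, Corollary 4) removed neutrality and weakened anonymity to invariance under a transitive group of permutations of the agents. All these results assume $m,n\ge4$.

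The proofs of Brandl et al. and of Brandt use an even-chance lottery over two Pareto optimal alternatives that is dominated by another even-chance lottery. By the result quoted next, this cannot happen with three agents.

### 3.2 Related Results for Three Agents

Aziz et al. (2018) showed that every lottery over Pareto optimal alternatives is undominated when $m\le3$, when $n\le2$, and when $n=3$ and $m\le5$. They also showed that these bounds are tight (see also Echenique, Root, and Sandomirskiy, 2022, Proposition 1). This gives the positive part of Corollary 3.4. Our proof of Theorem 3.1 starts from a cyclic six-alternative profile similar to Example 1 of Echenique et al., but with ties.

Impossibilities for three agents were known under stronger or additional axioms. Aziz, Brandl, and Brandt (2014) use efficiency and strategyproofness with respect to the pairwise comparison extension. In the assignment domain, Aziz, Luo, and Rizkallah (2016) require the mechanism to extend the probabilistic serial rule.

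## 4 Proving the Results

We first show that, on a class of *balanced* profiles, each agent's top class must receive probability exactly $1/3$. Theorem 3.1 then follows from a chain of eight profiles. Afterwards we construct the SDS of Theorem 3.2 and prove Theorem 3.3.

The following reduction is that of Brandl et al. (2018), stated in the form we need.

**Lemma 4.1.** *Let $f$ be an efficient and strategyproof SDS for $m$ alternatives with three interchangeable agents. For every $m'\le m$, there is an anonymous, efficient, and strategyproof SDS for three agents and $m'$ alternatives. It is neutral if $f$ is.*

*Proof.* Given a profile of the smaller problem, append the missing alternatives as a last indifference class to each of the three reports. Make all other agents completely indifferent and apply $f$. The appended alternatives are dominated and receive probability zero. Any dominating lottery or manipulation in the smaller problem yields one in the larger problem, and the symmetries are inherited. ∎

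From now on $n=3$, and $i,j,k$ denote the three agents in some order. The impossibility proofs use strategyproofness only in the following form.

**Lemma 4.2.** *Let $f$ be strategyproof, let agent $i$ deviate from $R$ to $R'$, and put $p=f(R)$ and $q=f(R')$.*

*(a) If $p$ and $q$ are supported on two indifference classes $B\succ_i C$, then $q(B)\le p(B)$.*

*(b) If they are supported on three indifference classes $B\succ_i C\succ_i D$, and $q(B)\ge p(B)$ and $q(D)\le p(D)$, then both inequalities are equalities. In particular, $q(B)\ge p(B)$ implies $q(D)\ge p(D)$.*

*Proof.* Otherwise $q\succ_i^{SD}p$. ∎

### 4.1 Balanced Profiles

Throughout this subsection, $f$ is anonymous, efficient, and strategyproof. For a permutation $\pi$ of $A$, let $f^\pi(R)(x)=f(\pi(R))(\pi(x))$. Each $f^\pi$ has the same three properties.

We use the standard symmetrization $\bar f$, the average of all $f^\pi$. It is anonymous and neutral, and it equals $f$ if $f$ is neutral. Averaging need not preserve efficiency or strategyproofness. However, $\bar f$ gives probability zero to dominated alternatives, and it satisfies every linear inequality that holds for all $f^\pi$.

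Call a profile *simple* if its Pareto optimal alternatives can be partitioned into nonempty sets $B_1,B_2,B_3$ with the following property. Each agent $i$ is indifferent within $B_i$, is indifferent within $B_j\cup B_k$, and strictly prefers $B_i$ to $B_j\cup B_k$.

**Lemma 4.3.** *If $R$ is simple, then $\bar f(R)(B_i)=1/3$ for all $i$.*

*Proof.* First suppose that $B_i=\{a_i\}$ for all $i$. For $S\subseteq N$, obtain $R^S$ by giving each $i\in S$ the relation $a_i,\{a_j,a_k\},\dots$. Every $R^S$ is simple with the same three Pareto optimal alternatives. Applying Lemma 4.2(a) in both directions gives
$$\bar f(R^S)(a_i)=\bar f(R^{S\cup\{i\}})(a_i).\tag{1}$$
We show that every $\bar f(R^S)$ is uniform on $\{a_1,a_2,a_3\}$, by downward induction on $|S|$.

- For $S=N$, this follows from anonymity and neutrality.
- For $S=\{i,j\}$, equation (1) gives $a_k$ probability $1/3$. Exchanging $a_i$ and $a_j$ swaps the reports of $i$ and $j$ and fixes that of $k$. So $a_i$ and $a_j$ have equal probability.
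- For $|S|\le1$, equation (1) gives probability $1/3$ to at least two of the three alternatives.

For general simple profiles, use induction on the number of Pareto optimal alternatives. Suppose that some $B_\ell$ has at least two elements, and let $w\in B_\ell$. Any agent $i$ can move $w$ strictly below all other alternatives. The resulting profile is simple, with $B_\ell$ replaced by $B_\ell\setminus\{w\}$. By induction and Lemma 4.2(a), $\bar f(R)(B_i)\ge1/3$. This holds for all three agents, so equality follows. ∎

Consider two relations with first and second classes $T,M$ and $T',M'$. They are *compatible* if
$$T\cap T'=\emptyset,\qquad T\cap M'\ne\emptyset,\qquad M\cap T'\ne\emptyset,\qquad M\cap M'\neq\emptyset .$$
A profile is *balanced* if every two of its relations are compatible. A relation is *wide* if its second class has at least three elements, and a profile is wide if all its relations are.

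**Lemma 4.4.** *Let $m\ge5$.*

*(a) Suppose that $\succsim_j$ and $\succsim_k$ are compatible, and that $f$ is neutral or both relations are wide. Then $f(R)(A\setminus(T_j\cup T_k))\le1/3$.*

*(b) Suppose that $R$ is balanced, and that $f$ is neutral or $R$ is wide. Then $f(R)(T_i)=1/3$ for all $i$.*

*Proof.* For compatible $\succsim,\succsim'$, put $C=A\setminus(T\cup T')$ and
$$t_f(\succsim,\succsim')=f(\succsim,\succsim',[C])(C).$$
By anonymity, $t_f$ is symmetric. By Lemma 4.2(a), no report of the third agent gives $C$ more probability than $t_f(\succsim,\succsim')$. For (a), it therefore suffices to show that this number is $1/3$.

The profile $(\succsim,\succsim',[C])$ is simple, with parts $T\cap M'$, $M\cap T'$, and $M\cap M'$. Indeed, these parts dominate the remaining elements of $T$, $T'$, and $C$, respectively. Lemma 4.3 gives $t_{\bar f}=1/3$, which settles the neutral case.

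For the other case, consider any balanced profile. The three sets $A\setminus(T_j\cup T_k)$ cover $A$. Hence, for every $\pi$, the values of $t_{f^\pi}$ on the three pairs of relations sum to at least $1$. The average of these sums over $\pi$ is exactly $1$, so each sum equals $1$. Writing $t=t_f$, we obtain
$$t(\succsim_1,\succsim_2)+t(\succsim_1,\succsim_3)+t(\succsim_2,\succsim_3)=1\quad\text{for every balanced profile.}\tag{2}$$
We apply (2) three times.

1. Every profile $([a],[x],[y])$ with distinct $a,x,y$ is balanced. Fix $a\ne b$ and put $\delta(x)=t([a],[x])-t([b],[x])$ for $x\notin\{a,b\}$. By (2), $\delta(x)+\delta(y)=0$ for distinct $x,y$. There are at least three choices of $x$, so $\delta=0$. Thus $t$ is constant on pairs $([a],[b])$, and by (2) its value is $1/3$.
2. Let $\succsim$ be wide. For distinct $a,b\in M(\succsim)$, the profile $(\succsim,[a],[b])$ is balanced, so $t(\succsim,[a])+t(\succsim,[b])=2/3$. As $|M(\succsim)|\ge3$, each term equals $1/3$.
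3. Let $\succsim,\succsim'$ be wide and compatible, and take $z\in M\cap M'$. The profile $(\succsim,\succsim',[z])$ is balanced, so $t(\succsim,\succsim')=1/3$.

This proves (a). For (b), add the three inequalities from (a). The left-hand sides sum to $1+2f(R)(A\setminus(T_1\cup T_2\cup T_3))$. Hence $f(R)$ is supported on $T_1\cup T_2\cup T_3$, and all three inequalities are tight. ∎

### 4.2 Six Alternatives with Neutrality

*Proof of Theorem 3.1.* By Lemma 4.1, we may assume that $A=\{a,a',b,b',c,c'\}$. Suppose that $f$ satisfies all four axioms. In each profile of Table 2, agent 3 reports
$$\{c,c'\},\ \{a',b\},\ a,\ b' .$$

| Profile | Agent 1 | Agent 2 |
|---|---|---|
| $R_1$ | $\{a,a'\},\{b',c\},b,c'$ | $\{b,b'\},\{a,c'\},c,a'$ |
| $R_2$ | $[a]$ | $\{b,b'\},\{a,c'\},c,a'$ |
| $R_3$ | $[a]$ | $\{b,b'\},\{a,c\},c',a'$ |
| $R_4$ | $a,\{a',b,b',c\},c'$ | $\{b,b'\},\{a,c\},c',a'$ |
| $R_5$ | $a,\{a',b,b',c\},c'$ | $\{b,b'\},\{a,c'\},c,a'$ |
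| $R_6$ | $a,\{a',b,b',c\},c'$ | $b,\{a,a',b',c'\},c$ |
| $R_7$ | $\{a,a'\},\{b,b',c\},c'$ | $b,\{a,a',b',c'\},c$ |
| $R_8$ | $a',\{a,b,b',c\},c'$ | $b,\{a,a',b',c'\},c$ |

*Table 2: The main profiles in the proof of Theorem 3.1.*

Write $p_r=f(R_r)$. In $R_2,\dots,R_6$, alternative $b$ dominates both $a'$ and $b'$. Every deviation below is an application of Lemma 4.2.

We need one observation twice:

$(*)$ *For $r\in\{2,4\}$, if $p_r(a)\ge1/3$, then $p_r=u(a,b,x)$, where $x=c'$ for $r=2$ and $x=c$ for $r=4$.*

Indeed, the Pareto optimal alternatives in $R_r$ are $a,b,x$. If agent 3 reports $x,\{a,b\},\dots$, the profile becomes simple, and its outcome is $u(a,b,x)$ by Lemma 4.3. His deviation from that profile to $R_r$ gives $p_r(x)\le1/3$. In $R_r$ he ranks $x\succ b\succ a$, so the reverse deviation gives $p_r(x)=p_r(a)=1/3$.

**Profile $R_1$.** The permutation $(a\,b\,c)(a'\,b'\,c')$ permutes the three reports cyclically. So $p_1$ is a mixture of $u(a,b,c)$ and $u(a',b',c')$. Every agent strictly SD-prefers the former to the latter. Efficiency gives $p_1=u(a,b,c)$.

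**Profiles $R_2,R_3,R_4$.** Agent 1's deviation from $R_2$ to $R_1$ gives $p_2(a)\ge1/3$, so $p_2=u(a,b,c')$ by $(*)$. Exchanging $c$ and $c'$ turns $R_2$ into $R_3$, so $p_3=u(a,b,c)$. Agent 1's deviation from $R_4$ to $R_3$ gives $p_4(a)\ge1/3$, since both outcomes are supported on $\{a,b,c\}$. By $(*)$, $p_4=u(a,b,c)$.

**Profile $R_5$.** Agent 1's deviation from $R_2$ to $R_5$ gives $p_5(a)\le1/3$. His deviation from $R_5$ to $R_1$ then gives $p_5(a)=1/3$ and $p_5(c')=0$. Thus $p_5$ is supported on $\{a,b,c\}$. Agent 2's deviation from $R_4$ to $R_5$ now gives
$$p_5(b)\le1/3,\quad\text{and hence}\quad p_5(c)\ge1/3.\tag{3}$$

**Profile $R_6$.** The reports of agents 1 and 2 are compatible, so $p_6(\{c,c'\})\le1/3$ by Lemma 4.4(a). If agent 3 reports $[\{c,c'\}]$, the profile becomes balanced, and each of $a$, $b$, and $\{c,c'\}$ receives $1/3$. Since he ranks $\{c,c'\}\succ b\succ a$ in $R_6$, this deviation gives $p_6(a)\le1/3$. Therefore
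$$p_6(b)\ge1/3\quad\text{and}\quad p_6(c)\le1/3.\tag{4}$$
By agent 2's deviation from $R_5$ to $R_6$, all inequalities in (3) and (4) are equalities. Together with $p_6(\{c,c'\})\le1/3$, this gives $p_6=u(a,b,c)$.

**Profile $R_7$.** This profile is balanced, so each top class receives $1/3$. Agent 1's deviation from $R_7$ to $R_6$ gives $p_7(c')=0$. As $a'$ dominates $a$, we get $p_7=u(a',b,c)$.

**Profile $R_8$.** This profile is also balanced. Agent 1's deviation from $R_8$ to $R_7$ gives $p_8(c')=0$, and hence $p_8(c)=1/3$. However, the permutation $(a'\,b)(c\,c')$ swaps the reports of agents 1 and 2 and fixes that of agent 3. Anonymity and neutrality require $p_8(c)=p_8(c')$, a contradiction. ∎

### 4.3 Six Alternatives without Neutrality

We first identify the only way in which a lottery over outcomes of serial dictatorships can be dominated.

**Lemma 4.5.** *Let $m=6$, and let $p$ be a dominated lottery whose support is contained in that of $\mathrm{RSD}(R)$. Then all alternatives are Pareto optimal. They can be labeled so that each agent $i$ has top class $T_i$ and strictly prefers both elements of $H_i$ to both elements of $L_i$, where*

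| $i$ | $T_i$ | $H_i$ | $L_i$ |
|---|---|---|---|
| 1 | $\{a,a'\}$ | $\{b',c\}$ | $\{b,c'\}$ |
| 2 | $\{b,b'\}$ | $\{c',a\}$ | $\{c,a'\}$ |
| 3 | $\{c,c'\}$ | $\{a',b\}$ | $\{a,b'\}$ |

*Moreover, the support of $p$ contains $\{a,b,c\}$ or $\{a',b',c'\}$.*

*Proof.* Let $q$ dominate $p$. We may assume that $q$, like $p$, is supported on Pareto optimal alternatives. Delete all dominated alternatives, and merge alternatives between which all agents are indifferent. Now agents $j$ and $k$ have strict and opposite preferences on $T_i$. Let $s_{ij}$ be the favorite of $j$ in $T_i$. Then $p$ is supported on the alternatives $s_{ij}$.

Put $v=q-p\neq0$, and let $v_i$ be the restriction of $v$ to $T_i$. For a vector $w$, write $w\ge_i0$ if $w(U)\ge0$ for all upper contour sets $U$ of $i$, and define $w\le_i0$ analogously. We have $v\ge_i0$ for all $i$.

*Claim: if $T_j\cap T_k=\emptyset$, then $v$ is not supported on $T_j\cup T_k$.* Otherwise $v(T_j)$ and $v(T_k)$ are nonnegative and sum to zero, so both vanish. Every upper contour set of $k$ contains $T_k$, so $v_j\ge_k0$. Because $i$ and $k$ have opposite preferences on $T_j$, we get $v_j\le_i0$. Likewise $v_k\le_i0$. Since $v_j+v_k\ge_i0$, both vectors vanish on all upper contour sets of $i$. Agent $i$ has strict preferences on each of $T_j$ and $T_k$, so $v=0$, a contradiction.

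In particular, $p$ is not supported on two disjoint top classes, because $q$ would then be supported on them too. We distinguish three cases.

*Case 1: every two top classes intersect.* If all three intersect, only one alternative remains, and $q=p$. Otherwise $p$ is supported on the three pairwise intersections, which are singletons, and $\sum_ip(T_i)=2$. This is the largest possible value of the sum. So $q$ is supported on the same three alternatives, with $q(T_i)=p(T_i)$ for all $i$. Again $q=p$, a contradiction.

*Case 2: some two top classes intersect, and some two do not.* Without loss of generality, $T_1\cap T_2=\{x\}$ and $T_2\cap T_3=\emptyset$. Then $s_{12}=s_{21}=x$. By the Claim, $s_{13}\notin T_2\cup T_3$. Hence $s_{13}\ne x$ and $T_1\cap T_3=\emptyset$. The Claim for $T_1$ and $T_3$ now gives $s_{23}\neq x$.

Agent 3 thus strictly prefers every other alternative in the support of $p$ to $x$, which forces $v(x)\le0$. As $p(T_1\cup T_2\cup T_3)=1$,
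$$0\ge v(T_1\cup T_2\cup T_3)=v(T_1)+v(T_2)+v(T_3)-v(x).$$
Every term on the right is nonnegative, so all of them vanish, and $v=v_1+v_2+v_3$. Within $T_1\setminus\{x\}$, the lottery $p$ gives probability only to agent 3's favorite $s_{13}$. Thus $v_1\le_30$, with a strict inequality unless $v_1=0$. The same holds for $v_2$. Since $v_1+v_2\ge_30$, we get $v=v_3$, contradicting the Claim.

*Case 3: the top classes are pairwise disjoint.* Then $v=v_1+v_2+v_3$ and $v(T_i)=0$ for all $i$. By the Claim, every $v_i$ is nonzero. Each $T_i$ therefore has exactly two elements, and no alternative was deleted or merged. Choose labels such that $a\succ_2a'$, $b\succ_3b'$, and $c\succ_1c'$, and write
$$v=\alpha(a-a')+\beta(b-b')+\gamma(c-c'),\qquad\alpha\beta\gamma\ne0 .$$
Since $b'\succ_1b$, the condition $v\ge_10$ shows that $\beta>0$ implies $\gamma>0$. By cyclic symmetry, all three coefficients have the same sign. This proves the statement about the support of $p$.

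If the sign is positive, every upper contour set of agent 1 that contains $b'$ but not $b$ must contain $c$ but not $c'$. Hence $c\succsim_1b'\succ_1b\succsim_1c'$. If the sign is negative, we similarly get $b'\succsim_1c\succ_1c'\succsim_1b$. Both possibilities give the first row of the table. The other rows follow by cyclic symmetry. ∎

The construction below lets each agent's report single out one of his two top alternatives. We must ensure that the three alternatives singled out are never all primed or all unprimed. We borrow the folklore solution of the two-player hat puzzle, in which one player guesses that the two hats agree and the other guesses that they differ.

*Proof of Theorem 3.2.* Fix a linear order on $A$. Call a relation *paired* if its top class $T$ has two elements and the other four alternatives split into pairs $H$ and $L$, with both elements of $H$ strictly preferred to both elements of $L$. The *default* of a paired relation is
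$$d=\begin{cases}\min T&\text{if }\min(A\setminus T)\in L,\\ \max T&\text{otherwise.}\end{cases}$$
Define $f$ as follows. Draw an agent $i$ uniformly at random.

- If $\succsim_i$ is paired, select its default $d_i$, unless the other element of $T_i$ dominates $d_i$. In that case select the other element.
- If $\succsim_i$ is not paired, run RSD on $T_i$ with the other two agents.

This SDS is anonymous.

For strong strategyproofness, it suffices to argue conditionally on the draw of $i$. Agent $i$ obtains a top alternative by telling the truth. Another agent $j$ cannot affect $T_i$, $d_i$, or which of the two cases applies. In the second case, truth-telling is optimal for him in each serial dictatorship. In the first case, he obtains $d_i$ if he strictly prefers it. If he strictly prefers the other element, he obtains it unless agent $k$ strictly prefers $d_i$, and then no report of his changes the outcome.

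For efficiency, note that the support of $f(R)$ is contained in that of $\mathrm{RSD}(R)$. Indeed, every Pareto optimal element of a two-element top class is an outcome of some serial dictatorship. Suppose that $f(R)$ is dominated. By Lemma 4.5, all three relations are paired, and $\{d_1,d_2,d_3\}$ is $\{a,b,c\}$ or $\{a',b',c'\}$. In either case, the table in the lemma shows that
$$\text{for all } i\neq j,\text{ exactly one of } d_i\in L_j\text{ and } d_j\in L_i\text{ holds.}\tag{5}$$

Choose $i$ such that $x=\min A\in T_i$, and $j$ such that $y=\min(A\setminus T_i)\in T_j$. Then $x=\min T_i=\min(A\setminus T_j)$ and $y=\min T_j$. Hence
$$d_i=x\iff y\in L_i,\qquad\qquad d_j=y\iff x\in L_j .$$
Exactly one element of $T_i$ lies in $L_j$. So $d_i\in L_j$ holds precisely when the statements "$y\in L_i$" and "$x\in L_j$" have the same truth value. By symmetry, the same condition characterizes $d_j\in L_i$. This contradicts (5). ∎

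### 4.4 Eight Alternatives without Neutrality

Let $m=8$, and let $f$ be anonymous, efficient, and strategyproof. We show that, on suitable balanced profiles, $f$ must resemble the SDS just constructed: the division of a contested top class depends only on its owner's report.

Fix a wide relation $\succsim$ whose first two classes are $T$ and $M$, with $|T|\in\{2,3\}$. For distinct $a,b\in M$ and distinct $x,y\in T$, define
$$U(a,x;b,y)=\big(\langle a,T\setminus\{x\}\rangle,\ \langle b,T\setminus\{y\}\rangle,\ \succsim\big).$$
This profile is wide and balanced, and $x$ dominates any third element of $T$. By Lemma 4.4(b), its outcome gives probability $1/3$ to each of $a$, $b$, and $\{x,y\}$.

**Lemma 4.6.** *Let $R=(\succsim_1,\succsim_2,\succsim)$ be wide and balanced, with $|T_1|+|T|\le5$. Suppose that $T\cap M_2=\{y\}$ and that agent 2 is indifferent within $T\setminus\{y\}$. Then, for all $a\in M_2\cap M$, $b\in T_2\cap M$, and $x\in T\setminus\{y\}$,*
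$$f(R)(y)\ge f(U(a,x;b,y))(y).$$

*Proof.* In this proof, $T_1$, $T_2$, and $M_2$ always refer to $R$. Put $B=T_1\cup\{a\}$, which is disjoint from $T_2\cup T$. Since $|B|+|T|\le6$, there is an alternative $c\notin B\cup T\cup\{b\}$. Consider the following profiles, in all of which agent 3 reports $\succsim$.

| Profile | Agent 1 | Agent 2 |
|---|---|---|
| $Q_0=R$ | $\succsim_1$ | $\succsim_2$ |
| $Q_1$ | $\langle B,y\rangle$ | $\succsim_2$ |
| $Q_2$ | $\langle B,y\rangle$ | $b,\{a,c,y\},x,\dots$ |
| $Q_3$ | $\langle a,T\setminus\{x\}\rangle$ | $b,\{a,c,y\},x,\dots$ |
| $Q_4=U(a,x;b,y)$ | $\langle a,T\setminus\{x\}\rangle$ | $\langle b,T\setminus\{y\}\rangle$ |

All these relations are wide; for $\langle B,y\rangle$, this uses $|B|\le4$. The following triples witness compatibility:

- $a,x,b$ for agents 1 and 3 in $Q_1,\dots,Q_4$;
- $b,y,a$ for agents 2 and 3 in all five profiles;
- $a,b,c$ for agents 1 and 2 in $Q_2,Q_3,Q_4$.

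Write $q_r=f(Q_r)$. The profiles $Q_2,Q_3,Q_4$ are balanced. In each of them $x$ dominates any third element of $T$, and in $Q_2$ alternative $a$ dominates the rest of $B$. Hence $q_2,q_3,q_4$ all give probability $1/3$ to each of $a$, $b$, and $\{x,y\}$.

We show that $q_0(y)\ge q_1(y)\ge q_2(y)\ge q_3(y)\ge q_4(y)$.

1. Lemma 4.4(a) for agents 2 and 3 gives $q_1(B)\le1/3$, whereas $q_0(B)\ge q_0(T_1)=1/3$. Agent 1's deviation from $Q_1$ to $Q_0$ gives $q_0(y)\ge q_1(y)$.

2. Lemma 4.4(a) for agents 1 and 3 gives $q_1(A\setminus(B\cup T))\le1/3$. Thus $q_1(T_2)\le1/3=q_2(T_2)$ and $q_1(T)\ge1/3$. In $Q_1$, alternative $a$ dominates everything outside $T_2\cup M_2\cup T$. So $q_1$ and $q_2$ are supported on three classes of $\succsim_2$, namely $T_2$, $M_2$, and the class containing $T\setminus\{y\}$. Agent 2's deviation from $Q_1$ to $Q_2$ gives $q_2(x)\ge q_1(T\setminus\{y\})$. Consequently, $q_1(y)\ge1/3-q_2(x)=q_2(y)$.

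3. Since $q_2(a)=q_3(a)$, agent 1's deviation from $Q_3$ to $Q_2$ gives $q_2(y)\ge q_3(y)$.

4. Since $q_4(b)=q_3(b)$, agent 2's deviation from $Q_3$ to $Q_4$ gives $q_4(x)\ge q_3(x)$. Equivalently, $q_3(y)\ge q_4(y)$. ∎

**Lemma 4.7.** *There is a function $s_\succsim:T\to[0,1/3]$ such that $f(U(a,x;b,y))(y)=s_\succsim(y)$ for all admissible $a,x,b,y$. It satisfies $s_\succsim(x)+s_\succsim(y)=1/3$ for distinct $x,y\in T$. In particular, $s_\succsim$ is constantly $1/6$ if $|T|=3$.*

*Proof.* Apply Lemma 4.6 to $R=U(a,x;b,y)$. For all $a'\in M\setminus\{b\}$ and $x'\in T\setminus\{y\}$, we get
$$f(U(a,x;b,y))(y)\ge f(U(a',x';b,y))(y).$$
The roles of $(a,x)$ and $(a',x')$ can be reversed, so this probability depends only on $(b,y)$. Call it $\sigma(b,y)$.

By anonymity, $f(U(a,x;b,y))(x)=\sigma(a,x)$. Hence $\sigma(a,x)+\sigma(b,y)=1/3$ whenever $a\ne b$ and $x\ne y$. Given $b,b'\in M$, we can choose $a\in M\setminus\{b,b'\}$ and conclude that $\sigma(b,y)=\sigma(b',y)$. Let $s_\succsim(y)$ be this common value. ∎

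By anonymity, Lemmas 4.6 and 4.7 hold with the three agents in any roles.

*Proof of Theorem 3.3.* By Lemma 4.1, it suffices to derive a contradiction for $m=8$. For each relation with three classes $T,M,L$ of sizes $2,3,3$, fix an alternative $\varphi(T,M)\in T$ at which the function from Lemma 4.7 is positive.

Label the alternatives $a,a',a'',b,b',c,c',z$ in an arbitrary way, and let $R^+$ be the profile
$$\begin{aligned}
\succsim_1&:\ \{a,a',a''\},\ \{b',c,z\},\ b,\ c'\\
\succsim_2&:\ \{b,b'\},\ \{a,c',z\},\ \{a',a'',c\}\\
\succsim_3&:\ \{c,c'\},\ \{a',b,z\},\ \{a,a'',b'\}.
\end{aligned}$$
Obtain $R^-$ by exchanging $b$ and $c'$ in the report of agent 1.

Both profiles are wide and balanced, and any two top classes have at most five elements together. For all $i\ne j$, the set $T_i\cap M_j$ is a singleton, and $j$ is indifferent within the rest of $T_i$. Lemmas 4.6 and 4.7 therefore apply to each of $a,a',b,b',c,c'$. They show that, in both profiles, $f$ gives positive probability to $a$, $a'$, $\varphi(T_2,M_2)$, and $\varphi(T_3,M_3)$.

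In $R^+$, the lottery $u(a,b,c)$ dominates $u(a',b',c')$: agents 2 and 3 are indifferent, and agent 1 strictly prefers it. In $R^-$, the domination is reversed. So the support of $f(R^+)$ cannot contain $\{a',b',c'\}$, and that of $f(R^-)$ cannot contain $\{a,b,c\}$. It follows that, for every labeling,
$$\varphi(\{b,b'\},\{a,c',z\})=b\iff\varphi(\{c,c'\},\{a',b,z\})=c'.\tag{6}$$

Exchanging the labels $a$ and $a''$ leaves the right-hand side of (6) unchanged. Thus
$$\varphi(\{b,b'\},\{a,c',z\})=\varphi(\{b,b'\},\{a'',c',z\}).$$
Since the labeling was arbitrary, $\varphi(T,M)$ never changes when one element of $M$ is exchanged for an element of $L$. Hence $\varphi(T,M)$ depends only on $T$. We can then choose a labeling in which $\varphi$ selects $b$ from $\{b,b'\}$ and $c$ from $\{c,c'\}$. This contradicts (6). ∎

## 5 Conclusion

We have completed the classification of the numbers of agents and alternatives for which anonymity, neutrality, efficiency, and strategyproofness are compatible on weak preferences. No SDS satisfies these axioms in a case where RSD does not.

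Without neutrality, the boundary is different, since three agents can then handle a sixth alternative. Together with Brandt (2027), Theorems 3.2 and 3.3 decide whether an anonymous, efficient, and strategyproof SDS exists for every pair $(m,n)$ except $(7,3)$. We have not been able to settle this case. Our proof of Theorem 3.3 needs one extra alternative to make the profile balanced and another to create a top class of size three.

We also leave open whether, for sufficiently many alternatives, anonymity in Theorem 3.3 can be weakened to invariance under cyclic permutations of the three agents.
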